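# The Long Way Back: Non-Recursive Lower Bounds for the Modal Logic of Definable Link Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li's modal logic S$_d$ML cuts all links of a definable kind at the current point, whereas sabotage modal logic SML cuts one link anywhere. We show that, on the properties definable in both logics, each is non-recursively more succinct than the other. One relation and a fixed finite set of atoms suffice, and the lower bounds hold even for translations that are correct only on finite models. The same examples show that no computable function bounds the size of the formulas supplied by Li's characterization of S$_d$ML as the d-bisimulation-invariant fragment of first-order logic. Over finite models that characterization fails, as does its counterpart for SML. For S$_d$ML we prove more: no language with a computable first-order translation defines exactly the first-order properties that are invariant for d-bisimulation over finite models.

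**Keywords:** Link Deletion, Sabotage Modal Logic, Succinctness, Bisimulation, Finite Model Theory

## 1 Introduction

A visitor stands at the home page $w$ of a web site. This page links to a gateway $g$, and perhaps also to an exact copy $g'$ of it. From either gateway, a long chain of pages leads home:

$$w\;\longrightarrow\; g\ (\text{or } g')\;\longrightarrow\; c_0\;\longrightarrow\; c_1\;\longrightarrow\;\cdots\;\longrightarrow\; c_T\;\longrightarrow\; w .$$

Every page also links to an advertisement, which leads to $c_0$. How can the visitor find out, by cutting links, whether there is one gateway or two?

In *sabotage modal logic* SML [3], a move cuts a single link. The visitor cuts $\langle w,g\rangle$ and checks whether a gateway is still visible. In Li's *definable sabotage modal logic* S$_d$ML [9], a move cuts all links from the current page to pages with a chosen property. No property separates $g$ from $g'$, so the two links stand or fall together. The visitor can instead walk to $g$, cut its link to the advertisement, follow the chain home, and look for a gateway that is still intact. The cost of this test grows with $T$.

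On other sites the advantage is reversed. If a page links to a thousand advertisements, S$_d$ML removes these links in one move, while SML needs a thousand.

Li embeds S$_d$ML in hybrid logic, characterizes it as the fragment of first-order logic invariant for *d-bisimulation*, and asks for its precise connections with SML. We use the two costs just described to set limits on such results.

1. On the properties definable in both S$_d$ML and SML, no computable function bounds the growth in formula size, in either direction of translation (Theorems 1 and 2).
2. No computable function bounds the growth in formula size in Li's characterization theorem, even for inputs from hybrid logic (Corollary 1).
3. Over finite models, Li's theorem fails. It remains false when S$_d$ML is replaced by any language with a computable first-order translation (Corollary 2 and Theorem 3).

Basic modal logic behaves very differently. Its characterization by bisimulation holds over finite models [15], with an exponential bound on modal depth [14].

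**Outline of the Paper.** Section 2 recalls the logics and proves a fact about duplicated points. Section 3 shows how each logic simulates first-order quantifiers, and Section 4 encodes a counter machine. Section 5 proves the succinctness results, and Section 6 treats finite models. Earlier work is discussed in Section 7, and open questions in Section 8.

## 2 Languages, Semantics and Bisimulation

A model is a triple $\mathcal M=\langle W,R,V\rangle$ with one binary relation, whose members are called *links*. We write $R(u)$ for the set of successors of $u$. Distances are measured along directed paths.

**Definition 1 (Languages and Semantics).** The language $\mathcal L_d$ of S$_d$ML extends basic modal logic with formulas $[-\varphi]\psi$. The language $\mathcal L_s$ of SML extends it with formulas $\blacklozenge\psi$. The new truth conditions are:

- $\mathcal M,w\vDash[-\varphi]\psi$ iff $\mathcal M|_{w,\varphi},w\vDash\psi$, where $\mathcal M|_{w,\varphi}$ results from deleting all links $\langle w,v\rangle$ with $\mathcal M,v\vDash\varphi$;
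- $\mathcal M,w\vDash\blacklozenge\psi$ iff $\psi$ holds at $w$ after the deletion of some one link of $\mathcal M$.

The *depth* of an $\mathcal L_d$-formula extends modal depth by the clause
$$\mathrm{dp}([-\varphi]\psi)=\max(1+\mathrm{dp}(\varphi),\mathrm{dp}(\psi)).$$
The *sabotage depth* of an $\mathcal L_s$-formula is its nesting depth of $\blacklozenge$. Both are at most the length of the formula. We put $\Box^{\le j}\varphi:=\bigwedge_{0\le i\le j}\Box^i\varphi$, with dual $\Diamond^{\le j}$. Hybrid logic with $@$ and the binder $\downarrow$ is denoted by $\mathcal H(\downarrow)$.

A *d-bisimulation* is a relation between pointed models that satisfies the usual atom, zig and zag clauses, and one further clause. If it relates $\langle\mathcal M,w\rangle$ to $\langle\mathcal N,v\rangle$, then it relates $\langle\mathcal M|_{w,\varphi},w\rangle$ to $\langle\mathcal N|_{v,\varphi},v\rangle$ for every $\varphi\in\mathcal L_d$. We recall the following results.

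- Both $\mathcal L_d$ and $\mathcal L_s$ have computable translations into first-order logic [9, Theorem 1], [3].
- Pointed models that are d-bisimilar satisfy the same $\mathcal L_d$-formulas. The converse holds for $\omega$-saturated models, and hence for finite ones [9, Theorems 2 and 3].
- Over all models, a first-order formula $\alpha(x)$ is invariant for d-bisimulation iff it is equivalent to an $\mathcal L_d$-formula [9, Theorem 4]. The same holds for sabotage bisimulation and $\mathcal L_s$ [3].

We call a formula *finitely d-invariant* if it does not distinguish any two d-bisimilar finite pointed models.

Our first fact shows that the long walk in the opening example cannot be avoided. For an irreflexive point $g$ of $\mathcal M$, let $\mathcal M^g$ result from adding a *twin* $g'$ with the same atoms, successors and predecessors as $g$.

**Fact 1.** *Suppose that every cycle through the irreflexive point $g$ has length greater than $j$. Then for each point $u$ of $\mathcal M$, the pointed models $\langle\mathcal M,u\rangle$ and $\langle\mathcal M^g,u\rangle$ agree on all $\mathcal L_d$-formulas of depth at most $j$.*

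*Proof.* Say that $\mathcal N$ *coincides with $\mathcal M$ to depth $j$ at $u$* if, measuring distance from $u$ in $\mathcal M$, points at distance at most $j$ have the same atoms in both models, and points at distance less than $j$ have the same successors. Such models agree at $u$ on formulas of depth at most $j$, by induction on formulas. For $\Box\psi$, they coincide to depth $j-1$ at each successor of $u$. For $[-\chi]\psi$, the same observation shows that the same links are cut. The updated models still coincide to depth $j$ at $u$, since distances only increase.

We now prove the fact by induction on the formula, for all $\mathcal M$ satisfying the hypothesis. Note that $g$ and $g'$ satisfy the same formulas in $\mathcal M^g$, since an automorphism exchanges them.

Let $u=g$. No point at distance less than $j$ from $g$ is a predecessor of $g$. So $\mathcal M^g$ coincides with $\mathcal M$ to depth $j$ at $g$, and the first paragraph applies.

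Let $u\ne g$. The atomic and Boolean cases are immediate. The case $\Box\psi$ follows from the inductive hypothesis, since $g'$ is a successor of $u$ exactly when $g$ is. For $[-\chi]\psi$, the inductive hypothesis shows that the same old links are cut in both models. Moreover, $\langle u,g'\rangle$ is cut iff $\langle u,g\rangle$ is. Hence $(\mathcal M^g)|_{u,\chi}=(\mathcal M|_{u,\chi})^g$. Deletion creates no cycles, so the inductive hypothesis for $\psi$ applies. ∎

## 3 Simulating Quantifiers by Deletion

### 3.1 Marked Models

Fix $k\ge4$ and atoms $s,m_1,\dots,m_k$, and put $m:=\bigvee_i m_i$. Points satisfying $s$ are *hubs*, and points satisfying $m$ are *markers*. An *$m_i$-link* is a link into an $m_i$-point. A path is *plain* if none of its links enters a marker. We will assign a point to the variable $x_i$ by cutting its $m_i$-links.

**Definition 2 (Marked Models).** A pointed model $\langle\mathcal M,w\rangle$ is *marked* if the following hold for $D=R(w)$.

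- **(M1)** The point $w$ is a hub and belongs to $D$. For every $u\in D$ we have $R(u)\subseteq D$, with equality if $u$ is a hub.
- **(M2)** No point of $D$ satisfies two of $s,m_1,\dots,m_k$. Each $m_i$ holds somewhere in $D$, and every point of $D$ links to every marker in $D$.

It has *return time at most $d$* if every point of $D$ has a plain path of length at most $d$ to a hub. It has *width $b$* if each $m_i$ holds at exactly $b$ points of $D$.

**Definition 3 (Body).** The *body* of a marked model is the first-order structure on the non-hub points of $D$ with:

- a unary predicate for each atom;
- a unary predicate $X$ for the *exits*, the points that link to a hub;
- a binary relation $E$ consisting of the links that do not enter a marker.

For a first-order sentence $\theta$, let $\mathsf C(\theta)$ be the class of marked pointed models whose body satisfies $\theta$.

The definition of $\mathsf C(\theta)$ quantifies only over successors of points already named. Hence $\mathsf C(\theta)$ is definable in first-order logic and in $\mathcal H(\downarrow)$: a quantifier $\exists y(Rzy\land\cdots)$ becomes $@_z\Diamond{\downarrow}y(\cdots)$, as in [1].

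### 3.2 Translations into S$_d$ML and SML

To express membership in $\mathsf C(\theta)$, it is enough for S$_d$ML to know a bound on the return time, and for SML to know the width. We use the abbreviations
$$\nu_i:=\neg\Diamond m_i,\qquad \Diamond_*\varphi:=\Diamond(\neg m\land\varphi),\qquad \langle d\rangle\varphi:=\Diamond_*^{\,d}(s\land\varphi).$$
Let $\varepsilon$ say that at most one of $s,m_1,\dots,m_k$ is true.

**Fact 2.** *For each sentence $\theta$ of quantifier rank at most $k$ and each $d\ge1$, some $\mathcal L_d$-formula $\delta_{\theta,d}$ defines the members of $\mathsf C(\theta)$ with return time at most $d$.*

*Proof.* We begin with three formulas:

$$\begin{aligned}
(D_1)\quad& s\land\Box^{\le d+5}\Big(\varepsilon\land\bigwedge_i\Diamond m_i\Big)\land\Box\langle d\rangle\top\\
(D_2)\quad& \Box^{\le1}\Big(s\to\bigwedge_{i\le3}[-m_i]\,\Box^{\le2}\big(\neg m_i\to[-m_4]\langle d+1\rangle(\nu_i\land\Diamond\nu_4)\big)\Big)\\
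(D_3)\quad& \bigwedge_{i\ne j}\Box\big(m_i\to[-m_j]\langle d\rangle\Box\Diamond\nu_j\big)
\end{aligned}$$

Assume $(D_1)$ holds at $w$. Formula $(D_2)$ cuts the $m_i$-links of a hub $h$, and then the $m_4$-links of a point $u$ that does not satisfy $m_i$. Among the points originally within distance $d+5$ of $w$, the formula $\nu_i$ now holds only at $h$, and $\nu_4$ only at $u$. Plain paths are unaffected. The link $\langle h,u\rangle$, if present, survives both cuts, because $u$ is not an $m_i$-point and $h$ is not an $m_4$-point.

Every $u$ within distance two of $h$ is tested for some $i\le3$: choose $i$ such that $m_i$ is false along a path of length at most two from $h$ to $u$. So $(D_2)$ says exactly this:

> For each hub $h\in\{w\}\cup D$, every point within distance two of $h$ belongs to $R(h)$ and has a plain path of length $d+1$ to $h$.

Taking $h=w$, we find that $D$ contains $w$ and is closed under $R$. For a hub $h\in D$, the set $R(h)$ likewise contains $h$ and is closed under $R$. Since $h$ has a path to $w$, it follows that $R(h)=D$. This proves (M1).

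Formula $(D_3)$ makes an $m_i$-point $v$ the only $\nu_j$-point of $D$, without cutting any link into $v$. It then moves to a hub and says that every point of $D$ links to $v$. Together with $(D_1)$, this gives (M2) and return time at most $d$.

Conversely, consider a marked model with return time at most $d$. Its hubs link to themselves and to each other. Hence every point of $D$ has a plain path of length exactly $d$ to some hub, and of length exactly $d+1$ to any given hub. So all three formulas hold.

Next, rename the variables of $\theta$ so that each quantifier at nesting level $i$ binds $x_i$. Define a translation $\tau$ that commutes with the Boolean connectives:

$$\begin{aligned}
\tau(Px_i)&=\Diamond(\nu_i\land p), & \tau(Xx_i)&=\Diamond(\nu_i\land\Diamond s),\\
\tau(x_i=x_j)&=\Diamond(\nu_i\land\nu_j), & \tau(Ex_ix_j)&=\Diamond(\nu_i\land\Diamond_*\nu_j),
\end{aligned}$$
$$\tau(\exists x_i\psi)=\Diamond\big(\neg s\land[-m_i]\langle d\rangle\tau(\psi)\big).$$

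For body points $\bar a=a_1,\dots,a_l$, let $\mathcal M_{\bar a}$ result from cutting the $m_i$-links of $a_i$ for each $i\le l$. In this model $a_i$ is the only $\nu_i$-point of $D$, all hubs still link to all of $D$, and plain paths are intact. Induction on the subformulas $\psi$ lying under $l$ quantifiers therefore gives, for every hub $h\in D$,
$$\text{the body of }\mathcal M\text{ satisfies }\psi[\bar a]\quad\text{iff}\quad\mathcal M_{\bar a},h\vDash\tau(\psi).$$
Take $\delta_{\theta,d}:=D_1\land D_2\land D_3\land\tau(\theta)$. ∎

**Fact 3.** *For each sentence $\theta$ of quantifier rank at most $k$ and each $b\ge1$, some $\mathcal L_s$-formula $\sigma_{\theta,b}$ defines the members of $\mathsf C(\theta)$ of width $b$.*

*Proof.* This time we use:

$$\begin{aligned}
(S_1)\quad& s\land\Box^{\le2}\Big(\varepsilon\land\bigwedge_i\big(\blacklozenge^b\nu_i\land\bigwedge_{0\le j<b}\neg\blacklozenge^j\nu_i\big)\Big)\\
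(S_2)\quad& \neg\blacklozenge^b\big(\Diamond^{\le2}\nu_1\land\Diamond^{\le1}(s\land\neg\Diamond\nu_1)\big)
\end{aligned}$$

Formula $(S_1)$ says that $w$ is a hub, and that each point $u$ within distance two satisfies $\varepsilon$ and has exactly $b$ outgoing $m_i$-links for each $i$. Assume this. Then $b$ deletions make $\nu_1$ true at such a point $u$ precisely when they remove its $m_1$-links, and no other such point then satisfies $\nu_1$. These deletions preserve a shortest path from $w$ to $u$. For a hub $h\in\{w\}\cup D$, they also preserve the links $\langle w,h\rangle$ and $\langle h,u\rangle$, if present.

Thus $(S_2)$ says that every hub in $\{w\}\cup D$ links to every point within distance two of $w$. This is (M1). The set $D$ has exactly $b$ points satisfying $m_i$, and each point of $D$ links to $b$ of them, so (M2) follows. Conversely, marked models of width $b$ satisfy both formulas.

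Define $\tau'$ like $\tau$, except that
$$\tau'(\exists x_i\psi)=\blacklozenge^b\big(\Diamond(\neg s\land\nu_i)\land\tau'(\psi)\big).$$
When this clause is evaluated, every point of $D$ still has all $b$ of its $m_i$-links. The first conjunct therefore holds exactly when the deletions remove the $m_i$-links of one body point. The induction of Fact 2 now applies. Take $\sigma_{\theta,b}:=S_1\land S_2\land\tau'(\theta)$. ∎

## 4 Encoding a Counter Machine

In a deterministic two-counter machine, each non-halting state either increments a counter, or tests a counter for zero and decrements it if it is positive. By Minsky's theorem [13], we can fix such a machine, with state set $Q$ and initial state $q_0$, for which
$$K=\{n\in\mathbb N:\text{the machine halts when started in }(q_0,n,0)\}$$
is undecidable. For $n\in K$, let $T(n)$ be the number of steps taken. No computable function bounds $T$ on $K$, since such a bound would decide $K$.

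A *discrete order* is a linear order with a first and a last element, in which all elements but the last have an immediate successor and all but the first have an immediate predecessor. It may be infinite. We identify an element that has exactly $n$ predecessors with the number $n$.

**Definition 4 (Machine Structures).** Let $L$ be a discrete order and $a\in L$. The structure $\Gamma(L,a)$ has the following points:

- *ruler points* $r_t$ and *pointers* $e_t,f_t$, for $t\in L$;
- *cells* $(q,i,j,t)\in Q\times L^3$, where $t$ is the *clock*;
- one *gate* $g$, and one marker for each of $m_1,\dots,m_k$.

Each point carries exactly one atom giving its kind: $r$, $e$, $f$, a state $q$, $\mathit{gate}$, or some $m_i$. A further atom $\mathit{in}$ holds just at $r_a$. The exits are the cells whose clock is the last element of $L$. The relation $E$ consists of:

1. links from $r_t$ to $e_t$, to $f_t$, and to each $r_{t'}$ with $t'<t$;
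2. links from $(q,i,j,t)$ to $e_i$, $f_j$ and $r_t$;
3. *step links* from $(q,i,j,t)$ to $(q',i',j',t+1)$, whenever both cells exist and one machine step, read in $L$, leads from $(q,i,j)$ to $(q',i',j')$;
4. links from every point to the *start cell* $c=(q_0,a,0,a)$.

The structure $\Gamma'(L,a)$ differs in two ways. Every point is an exit. Also, for each $i$ there is one $m_i$-point $\mu_{i,t}$ for each $t\in L$, with links to $e_t$ and to $c$.

A first-order sentence $\gamma$ defines the structures $\Gamma(L,a)$ up to isomorphism, leaving other atoms unconstrained. It says that:

- the kinds partition the domain, there is exactly one gate and one $m_i$-point for each $i$, and $\mathit{in}$ holds at exactly one point, which is on the ruler;
- $E$ is the converse of a discrete order on the ruler, and gives bijections from the ruler to the $e$-points and to the $f$-points;
- each cell has exactly one successor of each kind $e,f,r$, and each combination of a state with three such successors occurs exactly once;
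- in the resulting coordinates, $E$ and $X$ are exactly as in Definition 4.

A sentence $\gamma'$ defines the structures $\Gamma'(L,a)$ in the same way, using bijections from the $m_i$-points to the $e$-points.

With one more atom $\mathit{run}$, let $\rho$ say three things: $c$ satisfies $\mathit{run}$; every cell that is a successor of a $\mathit{run}$-cell satisfies $\mathit{run}$; and a $\mathit{run}$-cell has a halting state iff its clock is last.

**Fact 4.** *The following hold for both $\Gamma(L,n)$ and $\Gamma'(L,n)$, where $n\in\mathbb N$.*

1. *The step links from $c$ follow the computation on $n$ until it halts or the clock is last.*
2. *Suppose some interpretation of $\mathit{run}$ satisfies $\rho$, and either $n\in K$ or $L$ is finite. Then $n\in K$ and $L=\{0,\dots,n+T(n)\}$.*
3. *If $n\in K$ and $L=\{0,\dots,n+T(n)\}$, then some interpretation of $\mathit{run}$ satisfies $\rho$.*

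*Proof.* After $t$ steps, the clock is $n+t$ and both counters are at most $n+t$. So no counter leaves $L$ before the clock does, which proves (1). Under the assumptions of (2), the chain of step links from $c$ is finite and consists of $\mathit{run}$-cells. Its final cell is halting or has the last clock, and by $\rho$ both hold. For (3), let $\mathit{run}$ hold exactly on this chain. ∎

We also need a version of $\gamma'\land\rho$ that permits copies of the non-marker points. Let $x\approx y$ say that $x$ and $y$ agree on the unary predicates of $\gamma'\land\rho$, and have the same $E$-successors and $E$-predecessors. This is a definable congruence. Replacing equality by $\approx$ in $\gamma'\land\rho$ thus gives a sentence which says that the quotient by $\approx$ satisfies $\gamma'\land\rho$. Let $\eta'$ be its conjunction with "any two $\approx$-equivalent markers are equal", and let $\eta:=\gamma\land\rho$.

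The quantifier ranks of $\eta$ and $\eta'$ do not depend on $k$. We now fix $k\ge4$ at least as large as both, and put
$$\sigma:=\sigma_{\eta,1}\in\mathcal L_s,\qquad\delta:=\delta_{\eta',1}\in\mathcal L_d .$$
The sentence $\eta$ forces width $1$, and $\eta'$ forces return time at most $1$. Hence $\sigma$ defines $\mathsf C(\eta)$, and $\delta$ defines $\mathsf C(\eta')$.

Finally, with $\Diamond_r\varphi:=\Diamond(\neg s\land r\land\varphi)$, put
$$\iota_n:=\Diamond\big(\neg s\land\mathit{in}\land\Diamond_r^{\,n}\top\land\neg\Diamond_r^{\,n+1}\top\big).$$
This basic modal formula has length $O(n)$. In a marked model whose body is $\Gamma(L,a)$, or has quotient $\Gamma'(L,a)$, it says that $a=n$.

## 5 Succinctness of S$_d$ML and SML

### 5.1 The Cost of Locality

For $\ell\ge n$, form a model $\mathcal A_{\ell,n}$ from $\Gamma(\{0,\dots,\ell\},n)$ as follows. Add one hub $w$, with links from $w$ to all points including itself. Add links from all exits to $w$, and from all points to all markers. Other atoms are false everywhere. Let $\mathcal B_{\ell,n}:=(\mathcal A_{\ell,n})^g$.

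Then $\langle\mathcal A_{\ell,n},w\rangle$ belongs to $\mathsf C(\gamma)$ and satisfies $\iota_n$. The pointed model $\langle\mathcal B_{\ell,n},w\rangle$ has two gates, so it does not belong to $\mathsf C(\gamma)$.

**Fact 5.** *Every cycle through $g$ in $\mathcal A_{\ell,n}$ has length greater than $\ell-n$. If $n\in K$ and $\ell>n+T(n)$, there is no such cycle.*

*Proof.* The only predecessor of $g$ is $w$. A path from $g$ first enters $w$ from a cell with clock $\ell$. Before then, it can enter a cell other than $c$ only by a step link. So it contains a chain of $\ell-n$ step links starting at $c$. By Fact 4(1), there is no such chain if the machine halts in fewer steps. ∎

**Theorem 1 (From SML to S$_d$ML).** *For every $n\in K$, the $\mathcal L_s$-formula $\sigma\land\iota_n$ is equivalent over all models to an $\mathcal L_d$-formula. Every $\mathcal L_d$-formula equivalent to it over finite models has depth greater than $T(n)$.*

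*Proof.* Put $\ell=n+T(n)$. By Fact 4(2), the body of any model of $\sigma\land\iota_n$ is an expansion of $\Gamma(\{0,\dots,\ell\},n)$. From any body point, a plain path leads to $c$, then along $T(n)$ step links to an exit, and then to a hub. By Fact 2, the formula $\sigma\land\iota_n$ is equivalent to $\delta_{\eta,T(n)+2}\land\iota_n$.

For the lower bound, interpret $\mathit{run}$ in $\mathcal A_{\ell,n}$ and $\mathcal B_{\ell,n}$ as in Fact 4(3). Then $\sigma\land\iota_n$ holds at $w$ in the first model and fails there in the second. By Facts 1 and 5, these two finite pointed models agree on all $\mathcal L_d$-formulas of depth at most $T(n)$. ∎

### 5.2 The Cost of Stepwise Deletion

**Theorem 2 (From S$_d$ML to SML).** *For every $n\in K$, the $\mathcal L_d$-formula $\delta\land\iota_n$ is equivalent over all models to an $\mathcal L_s$-formula. Every $\mathcal L_s$-formula equivalent to it over finite models has sabotage depth greater than $T(n)$.*

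*Proof.* Put $L=\{0,\dots,n+T(n)\}$ and $b=|L|$. By Fact 4(2), the body of any model of $\delta\land\iota_n$ has an expansion of $\Gamma'(L,n)$ as its quotient. The quotient identifies no markers, so the model has width $b$. By Fact 3, the formula $\delta\land\iota_n$ is equivalent to $\sigma_{\eta',b}\land\iota_n$.

For the lower bound, take $\Gamma'(L,n)$ with $\mathit{run}$ as in Fact 4(3). No two of its points are $\approx$-equivalent. Indeed, pointers of the same kind have different predecessors, and other points of the same kind have different successors.

Replace each non-marker point by $b$ copies, linking copies whenever their originals were linked. Add $b$ hubs, links from the hubs to all points, and links from all points to all hubs and markers. The resulting finite model $\mathcal N$ satisfies $\delta\land\iota_n$ at any hub $w$.

Partition $\mathcal N$ into the following blocks:

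- the hubs;
- the $m_i$-points, for each $i$;
- all $e$-points together;
- the $b$ copies of each remaining point.

Points in one block have the same atoms and link to the same blocks. For the $e$-points, this holds because they link only to hubs, markers and copies of $c$. The markers link to these blocks and to the $e$-block. Moreover, a point that links to a block links to at least $b$ of its members. Let $\mathcal G$ be the quotient model on the blocks. Every point of $\mathcal G$ has a successor.

Call a model *$j$-thick* if it comes with a map $\pi$ to $\mathcal G$ such that:

- $u$ and $\pi(u)$ have the same atoms, and $\pi$ sends links to links;
- for each point $u$ and each successor $y$ of $\pi(u)$, at least $j$ successors of $u$ are mapped to $y$.

Let $\varphi^-$ result from erasing every $\blacklozenge$ in $\varphi$. We claim that, if $\varphi$ has sabotage depth less than $j$, then $\varphi$ holds at a point $u$ of a $j$-thick model iff $\mathcal G,\pi(u)\vDash\varphi^-$.

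The proof is by induction on $\varphi$. Since $j\ge1$, the map $\pi$ is a bounded morphism, which settles the basic modal cases. For $\blacklozenge\psi$, the model has a link, and deleting any link leaves it $(j-1)$-thick. So the inductive hypothesis for $\psi$ applies whichever link is deleted.

The model $\mathcal N$ is $b$-thick. So is its double $\mathcal N\times\{0,1\}$, in which $(u,i)$ has the atoms of $u$ and links to $(v,1-i)$ whenever $u$ links to $v$. The double is irreflexive, so $\delta$ fails at $(w,0)$. By the claim, $w$ and $(w,0)$ agree on all formulas of sabotage depth less than $b$. Since $b>T(n)$, the theorem follows. ∎

**Corollary 1.** *For each of the translations*
$$\mathcal L_s\to\mathcal L_d,\qquad\mathcal L_d\to\mathcal L_s,\qquad\mathcal H(\downarrow)\to\mathcal L_d,\qquad\text{first-order logic}\to\mathcal L_d,$$
*there is no computable $F$ such that every source formula of length $N$ with an equivalent in the target language has one of length at most $F(N)$. This holds with a fixed finite set of atoms, and even if the short formula need only be equivalent over finite models.*

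*Proof.* The formulas $\sigma\land\iota_n$ and $\delta\land\iota_n$ are computable from $n$. So are hybrid and first-order equivalents of $\sigma\land\iota_n$, by Section 3.1. By Theorems 1 and 2, such an $F$ would give a computable bound for $T$ on $K$. ∎

The last case says that Li's characterization theorem has no computable size bound. An equivalent formula, when one exists, can still be found by enumerating first-order proofs. So each of the four translations can be carried out by a partial computable function.

## 6 Characterization over Finite Models

### 6.1 Two Counterexamples

The formulas $\sigma$ and $\delta$ already refute the finite versions of both characterization theorems.

**Corollary 2.** *The formula $\sigma$ is finitely d-invariant, but is equivalent over finite models to no $\mathcal L_d$-formula. The formula $\delta$ is invariant for sabotage bisimulation over finite models, but is equivalent over them to no $\mathcal L_s$-formula.*

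*Proof.* By Fact 4, every finite model of $\sigma$ has finite return time. So over finite models, $\sigma$ is equivalent to the infinite disjunction $\bigvee_d\delta_{\eta,d}$, which is invariant for d-bisimulation. Every finite model of $\delta$ has a width, namely the size of its order $L$. So over finite models, $\delta$ is equivalent to $\bigvee_b\sigma_{\eta',b}$, which is invariant for sabotage bisimulation.

If $\varphi\in\mathcal L_d$ were equivalent to $\sigma$ over finite models, Theorem 1 applied to $\varphi\land\iota_n$ would bound $T(n)$ linearly. The argument for $\delta$ uses Theorem 2 in the same way. ∎

### 6.2 No Effective Repair

One might hope to restore Li's theorem by adding operators to the language. To rule this out, we drop the sentence $\rho$. The models $\mathcal A_{\ell,n}$ contain all configurations of the machine up to a bound, with no record of which ones are reachable. This keeps their first-order theory decidable.

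Say that a first-order formula $\beta(x)$ *separates at $n$* if, for all $\ell\ge n$, it holds at $w$ in $\mathcal A_{\ell,n}$ and fails at $w$ in $\mathcal B_{\ell,n}$.

**Fact 6.** *Given $\beta$ and $n$, it is decidable whether $\beta$ separates at $n$.*

*Proof.* Let $L=\{0,\dots,\ell\}$. The domain of each of the two models is a disjoint union of a fixed number of singletons, copies of $L$, and copies of $L^3$. By Definition 4, the atoms and links are first-order definable from the order on the coordinates, uniformly in $\ell$. Here we use that the element $n$ is definable.

Replace each quantifier of $\beta$ by a finite case distinction over these parts, with at most three quantifiers over $L$ in each case. In this way we compute a sentence $\beta'$ that holds in $\langle L,<\rangle$ iff $\beta$ holds at $w$ in $\mathcal A_{\ell,n}$ and fails there in $\mathcal B_{\ell,n}$.

Let $p$ be the quantifier rank of $\beta'$. All finite linear orders with at least $2^p$ elements agree on sentences of rank $p$ [10, Theorem 3.6]. So it suffices to check the values $n\le\ell\le n+2^p$. ∎

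**Theorem 3 (No Effective Characterization in the Finite).** *Let $\Phi$ be a recursively enumerable set of finitely d-invariant first-order formulas. Then some finitely d-invariant property, definable both in SML and in $\mathcal H(\downarrow)$, is not defined over finite models by any member of $\Phi$.*

*Proof.* Let $\alpha_n:=\sigma_{\gamma,1}\land\iota_n$. This formula defines the members of $\mathsf C(\gamma)$ that satisfy $\iota_n$. It therefore has an equivalent in $\mathcal H(\downarrow)$, and its first-order translation separates at $n$. We prove two claims.

(i) *If $n\notin K$, then $\alpha_n$ is finitely d-invariant.* In a finite model of $\alpha_n$, the step links from $c$ reach an exit, by Fact 4(1). So the return time is finite. Hence, over finite models, $\alpha_n$ is equivalent to $\bigvee_d(\delta_{\gamma,d}\land\iota_n)$, which is invariant.

(ii) *If $n\in K$, then no finitely d-invariant formula separates at $n$.* Take $\ell>n+T(n)$. By Facts 1 and 5, the pointed models $\langle\mathcal A_{\ell,n},w\rangle$ and $\langle\mathcal B_{\ell,n},w\rangle$ satisfy the same $\mathcal L_d$-formulas. Being finite, they are d-bisimilar.

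Let $S$ be the set of all $n$ at which some member of $\Phi$ separates. By Fact 6 it is recursively enumerable, and by (ii) it is disjoint from $K$. Since $K$ is recursively enumerable and undecidable, its complement is not recursively enumerable. So there is some $n\notin K\cup S$.

By (i), $\alpha_n$ is finitely d-invariant. A member of $\Phi$ equivalent to it over finite models would separate at $n$, contrary to $n\notin S$. ∎

Consider any language with a decidable syntax and a computable first-order translation that is correct on finite models. The range of the translation is recursively enumerable. By Theorem 3, the language either contains a formula that is not finitely d-invariant, or misses a finitely d-invariant first-order property.

The assumption that the translation is computable cannot be dropped.

**Fact 7.** *Some language with decidable syntax and decidable truth on finite pointed models defines exactly the finitely d-invariant first-order properties.*

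*Proof.* First, $\mathcal L_d$-equivalence of two finite pointed models over finitely many atoms is decidable. The pointed models obtained from them by deleting links and moving the point form a finite set. Within this set, the extension of a compound formula is computable from the extensions of its immediate subformulas. So all definable subsets can be found by a finite closure process.

Given $\alpha(x)$, consider only models in which all atoms not occurring in $\alpha$ are false. A *conflict of size $j$* is a pair of $\mathcal L_d$-equivalent pointed models, with at most $j$ points each, that disagree on $\alpha$. Making an atom false everywhere preserves $\mathcal L_d$-equivalence. So $\alpha$ is finitely d-invariant iff it has no conflict.

Suppose $j$ is the least size of a conflict. Up to isomorphism, there are finitely many pointed models with fewer than $j$ points, and any two that disagree on $\alpha$ disagree on an $\mathcal L_d$-formula. Hence $\alpha$ agrees on all of them with some $\mathcal L_d$-formula in its atoms. Let $\varphi_\alpha$ be the first such formula in a fixed enumeration.

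The new language has one expression $\alpha^*$ for each $\alpha$. On a model with $N$ points, $\alpha^*$ takes the value of $\alpha$ if there is no conflict of size $N$, and the value of $\varphi_\alpha$ otherwise. This value is computable. If $\alpha$ is finitely d-invariant, then $\alpha^*$ agrees with $\alpha$ on all finite models. Otherwise it agrees with $\varphi_\alpha$ on all of them. ∎

## 7 Related Work

The logic S$_d$ML, its bisimulation and its characterization are due to Li [9], building on the treatment of SML by Aucher, van Benthem and Grossi [3]. Li compares the two logics by expressive power, while Theorems 1 and 2 concern the properties they share. Our hubs are a form of the spy points of Blackburn and Seligman [5]. Recognizing a point by a link it has lost is the device behind Li's undecidability proof. Areces, Fervari, Hoffmann and Martel [2] use a similar device to simulate memory logic.

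Succinctness in dynamic logics was studied by Lutz [11], who proved an exponential gap between public announcement logic and basic modal logic. Non-recursive gaps were studied in automata theory by Meyer and Fischer [12]. Gurevich [8] proved one for the Łoś–Tarski theorem. We follow this tradition in using halting times as the quantity with no computable bound.

Among results on finite models, the closest is that of Bogaerts, ten Cate, McLean and Van den Bussche [6]. They give a first-order formula that is invariant for generated submodels in the finite but has no equivalent there in the bounded fragment, which corresponds to $\mathcal H(\downarrow)$. Van Benthem, ten Cate and Yang [4] extend this example in a study of which modal preservation theorems transfer to the finite. Our counterexamples lie inside $\mathcal H(\downarrow)$, so they have a different source.

Dawar and Sankaran [7] show that no fixed level of quantifier alternation contains all first-order properties closed under extensions in the finite. For d-bisimulation, Theorem 3 excludes every recursively enumerable set of invariant formulas. Its final step, which plays a decidable theory against an undecidable semantic condition, follows the pattern of Stolboushkin and Taitslin's proof that finite queries have no effective syntax [16].

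## 8 Summary and Further Directions

S$_d$ML differs from SML in deleting locally and in deleting many links at once. We showed that the first feature can make formulas non-recursively longer, and the second non-recursively shorter. In both examples, all deletion operators occur in one fixed formula, and only a basic modal conjunct varies. We also showed that Li's characterization has no computable size bound, and that no effectively translatable language restores it over finite models.

Our succinctness results concern translations that preserve truth in a given model. They do not exclude embeddings that change the model and preserve only validity, which is one reading of a question in [9].

All our constructions use hubs with many successors, and it is natural to ask whether this is necessary.

**Open Problem.** For a fixed bound on out-degree, does Li's characterization hold over the finite models that respect the bound?

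Finally, Fact 6 relies on first-order logic being unable to follow the computation inside $\mathcal A_{\ell,n}$. A fixed-point logic can follow it, so Theorem 3 leaves the following possibility open.

**Open Problem.** Is every finitely d-invariant first-order property definable, over finite models, in the fixed-point extension of S$_d$ML proposed in [9]?
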